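\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithmic}

\newtheorem{definition}{Definition}[section]
\newtheorem{algorithm}{Algorithm}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{remark}{Remark}[section]

\def\R{\mathbb{R}}
\def\T{{\rm T}}
\def\0{{\bf 0}}
\def\E{{\bf E}}
\def\H{{\bf H}}
\def\I{{\bf I}}
\def\P{{\bf P}}
\def\bPi{{\bf \Pi}}
\def\d{{\bf d}}
\def\e{{\bf e}}
\def\g{{\bf g}}
\def\p{{\bf p}}
\def\q{{\bf q}}
\def\s{{\bf s}}
\def\t{{\bf t}}
\def\v{{\bf v}}
\def\x{{\bf x}}
\def\y{{\bf y}}
\def\z{{\bf z}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{The exact complexity of arc-search for unconstrained nonlinear optimization problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The arc-search BFGS algorithm moves along an ellipse that is built from the current search direction and the final tangent of the previous ellipse. Its existing analysis does not tell whether the ellipse is of any help. In this paper, we fix the metric and determine how fast the iteration can be made by the choice of the angles. The best worst-case error after $N$ iterations is $\Theta(N^{-3/2})$ on smooth convex functions. The best iteration count is $\Theta(\kappa^{2/3}\log(1/\epsilon))$ on strongly convex functions, and $\Theta(\epsilon^{-11/6})$ for finding an $\epsilon$-stationary point of a nonconvex function with Lipschitz gradient and Hessian. Explicit rules attain these rates, and the lower bounds hold even if the angles are chosen with full knowledge of the function. On convex problems, the ellipse is therefore faster than every predetermined step size schedule for steepest descent, and slower than Nesterov's method. The convex lower bound also holds for the complete algorithm with BFGS updates. Finally, the tangent recursion lies exactly at a transition: multiplying it by a constant below one gives the convex rate $N^{-1}$, and multiplying it by a constant above one gives $N^{-2}$.
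\end{abstract}

{\bf keywords:} arc-search, worst-case complexity, acceleration, lower bounds, unconstrained optimization.

\section{Introduction}

Arc-search replaces the search line by an ellipse. It was developed for interior-point methods, where it leads to improved complexity bounds \cite{yang20}. Yang \cite{yang26} recently combined it with a robust BFGS method for unconstrained problems. No central path is available there, so the second vector defining the ellipse is estimated by a recursion, which amounts to reusing the final tangent of the previous arc. The experiments in \cite{yang26} are favorable. However, the global analysis treats the second vector as a perturbation, and the superlinear rate is obtained after it has been switched off.

This paper asks what the ellipse itself contributes. To separate it from the BFGS update, we hold the metric fixed. What remains is a method that chooses one angle in each iteration, just as steepest descent chooses one step size. How fast can it be?

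Much is known about the neighboring questions. For smooth convex functions, steepest descent with the silver step sizes \cite{ap25} has error $O(N^{-\log_2(1+\sqrt2)})$, where the exponent is about $1.27$. Jeong and Hong \cite{jh26}, completing a series of lower bounds, proved that no predetermined step sizes do better. They also proved that the optimal power of the condition number $\kappa$ is about $0.79$. General first-order methods have the optimal rates $N^{-2}$ and $\kappa^{1/2}\log(1/\epsilon)$ \cite{nesterov04}. For nonconvex functions with Lipschitz gradient and Hessian, steepest descent can need nearly $\epsilon^{-2}$ iterations \cite{cgt10}. Restarted momentum methods need $O(\epsilon^{-7/4})$ \cite{ll23,mt23}, and Zhou \cite{zhou26} showed that this is optimal. The closest work on curves is by Donnini, Lapucci, and Mansueto \cite{dlm25}, who prove an $O(\epsilon^{-2})$ bound for searches along parabolas, assuming only a Lipschitz gradient. We know of no earlier complexity analysis of the ellipses of \cite{yang26}.

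We show that these ellipses have rates of their own, which lie strictly between the rates above:
\[
N^{-3/2},\qquad \kappa^{2/3}\log(1/\epsilon),\qquad \epsilon^{-11/6}.
\]
The upper and lower bounds agree up to absolute constants, and the third result extends to all H\"older continuous Hessians. The reason for the exponents is a conservation law. The inherited tangent acts as a momentum, but it is updated by a rotation, so it can collect gradients only in the sum of their squares. After $k$ iterations it is at most $\sqrt{k}$ times as long as a gradient step, whereas Nesterov's momentum grows in proportion to $k$. Most of our work goes into showing that this factor $\sqrt k$ can be realized on every function in each class.

Several of the tools are borrowed. The convex example is the Huber function used in \cite{dt14}, and the nonconvex example is a variant of the chain function of Carmon, Duchi, Hinder, and Sidford \cite{cdhs20}. The convex upper bound uses an auxiliary sequence in the manner of \cite{kf16,nesterov04}. The nonconvex upper bound splits a frozen Hessian by the signs of its eigenvalues, as in \cite{jnj18,ll23}. It takes from \cite{mt23} the trapezoidal estimate and the idea of restarting without knowledge of the H\"older exponent.

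As in \cite{yang26}, vectors and matrices are bold and carry the iteration number as a superscript, while scalars carry it as a subscript. The $i$th component of $\x^k$ is $x_i^k$. We write $\g^k=\nabla f(\x^k)$, $\s^k=\x^{k+1}-\x^k$, $\y^k=\g^{k+1}-\g^k$, and $\H(\x)=\nabla^2f(\x)$. Norms and inner products are Euclidean.

Section~\ref{secMethod} describes the iteration and two rules for the angle. Section~\ref{secAnalysis} proves the lower and upper bounds. Section~\ref{secImpl} examines the implementation choices that destroy or improve the rate, and Section~\ref{secConcl} concludes.

\section{The arc-search method}\label{secMethod}

We consider the problem $\min f(\x)$ over $\x\in\R^n$. The first assumption below is used throughout, together with one of the other three.

\medskip
{\bf Assumptions:}
\begin{itemize}
\item[1.] The gradient of $f$ is $L$-Lipschitz on $\R^n$.
\item[2.] The function $f$ is convex and has a minimizer $\bar\x$ with $\|\x^0-\bar\x\|\le R$.
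\item[3.] The function $f$ is $\mu$-strongly convex, with minimizer $\bar\x$. We set $\kappa=L/\mu$.
\item[4.] The function $f$ is twice differentiable, $f(\x^0)-\inf f\le\Delta$, and for some $\rho>0$ and $\nu\in(0,1]$, we have $\|\H(\x)-\H(\x')\|\le\rho\|\x-\x'\|^\nu$ for all $\x,\x'$.
\end{itemize}
Under Assumption 4 we seek an iterate with $\|\g^k\|\le\epsilon$, and we denote
\begin{equation}\label{omega}
\omega=(\rho\epsilon^\nu)^{1/(1+\nu)}.
\end{equation}

The algorithm of \cite{yang26} takes the step $\sin(\alpha_k)\d^k-(1-\cos(\alpha_k))\dot\d^k$. Its preferred estimate of the second vector is $\dot\d^{k+1}=-\cos(\alpha_k)\d^k+\sin(\alpha_k)\dot\d^k$, starting from $\dot\d^0=\0$. Safeguards may shorten this vector or reset it to zero. We write $\t^k=-\dot\d^k$ and leave all of these choices free.

\begin{definition}
An arc sequence satisfies $\t^0=\0$ and
\begin{subequations}\label{arc}
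\begin{align}
\x^{k+1}&=\x^k+\sin(\alpha_k)\d^k+(1-\cos(\alpha_k))\t^k,\label{arcX}\\
\t^{k+1}&=\lambda_k\left(\cos(\alpha_k)\d^k+\sin(\alpha_k)\t^k\right),\label{arcT}
\end{align}
\end{subequations}
for some angles $\alpha_k\in\R$ and gains $\lambda_k\in[0,1]$. It has scale $h>0$ if $\d^k=-h\g^k$ for all $k$.
\end{definition}

The bracket in (\ref{arcT}) is the tangent of the arc (\ref{arcX}) at its end. If $\lambda_k>0$ and $0<\alpha_k<\pi$, the half-angle formulas give the chord identity
\begin{equation}\label{chord}
\s^k=u_k\left(\t^{k+1}/\lambda_k+\d^k\right),\qquad u_k=\tan(\alpha_k/2).
\end{equation}

In \cite{yang26} the direction is $\d^k=-(\E^k)^{-1}\g^k$. Here $\E^0=\I$, and $\E^{k+1}$ is the BFGS update of $\E^k$ for the pair $\s^k$ and $\z^k=\gamma_k\s^k+(1-\gamma_k)\y^k$. For a fixed $m\in(0,1)$, every admissible $\gamma_k$ gives \cite[Lemma 3.2]{yang26}
\begin{equation}\label{secant}
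\E^{k+1}\s^k=\z^k,\qquad \ip{\z^k}{\s^k}\ge m\|\s^k\|^2.
\end{equation}

\begin{remark}
The value $\gamma_k=1$ keeps $\E^k=\I$. It is admissible in every iteration when the algorithm is applied to $hf$ with $hL<m$, and it then produces arc sequences of scale $h$. Any other fixed metric reduces to this one by a linear change of variables. For a constant angle in $(0,\pi/2)$ and gain one, (\ref{arc}) is then a one-parameter subfamily of quasi-hyperbolic momentum \cite{my19}.
\end{remark}

Our first rule uses predetermined angles. Its gain is $\lambda=1$, except in Section~\ref{secGain}, where we also try $\lambda>1$.

\begin{algorithm}\label{algC} {\bf arc-search for convex problems}
\begin{algorithmic}[1]
\STATE Data: $0<h\le1/L$, $T_0>0$, $\delta>0$, $\x^0$, and $\t^0=\0$. Let $T_k=T_0+\delta k$.
\FOR{$k=0,1,2,\ldots$}
\STATE Set $w_k=(\lambda^2T_{k+1}^2-T_k^2+2T_k)^{1/2}$ and $u_k=T_k/(w_k+\lambda T_{k+1})$;
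\STATE Apply (\ref{arc}) with $\d^k=-h\g^k$, $\alpha_k=2\arctan(u_k)$, and $\lambda_k=\lambda$.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The second rule runs in epochs, and the counter $k$ starts from zero in each epoch.

\begin{algorithm}\label{algN} {\bf arc-search for nonconvex problems}
\begin{algorithmic}[1]
\STATE Data: $0<h\le1/(4L)$, $\epsilon>0$, $\sigma=10^{-6}$, and $\x^0$.
\STATE Begin an epoch: set $k=0$, $\t^0=\0$, and $S_0=0$.
\WHILE{$\|\g^k\|>\epsilon$}
\STATE Set $\d^k=-h\g^k$, $c_k=(16+k/16)^{-1/2}$, and $S_{k+1}=S_k+c_k(\|\t^k\|^2+\|\d^k\|^2)$;
\STATE Compute a trial pair $(\x^{k+1},\t^{k+1})$ from (\ref{arc}) with $\alpha_k=\arccos(c_k)$ and $\lambda_k=1$;
\STATE If (\ref{test}) holds for $K=k+1$, accept the pair and set $k\leftarrow k+1$. Otherwise, discard it, set $\x^0\leftarrow\x^k$, and go to Step 2.
\ENDWHILE
\end{algorithmic}
\end{algorithm}
The acceptance test is
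\begin{equation}\label{test}
4h\left(f(\x^0)-f(\x^K)\right)\ \ge\ S_K\ \ge\ \sigma K^{3/2}\min_{k<K}\|\d^k\|^2.
\end{equation}

\begin{remark}
The accepted points form an arc sequence of scale $h$ with gains in $\{0,1\}$. We will see that the first trial of an epoch is always accepted. Each iteration therefore costs one gradient and at most two function values. The rule does not use $\rho$, $\nu$, or $\Delta$, and it uses $\epsilon$ only to stop. The small gradient is found at an iterate, so the averaging used in \cite{ll23,mt23} is not needed.
\end{remark}

\section{Convergence Analysis}\label{secAnalysis}

\subsection{Lower bounds}

We start with the conservation law. Denote $\Lambda_N=\frac23N^{3/2}+N\le\frac53N^{3/2}$.

\begin{lemma}\label{lemCons}
Suppose that an arc sequence has $t_i^j=0$ and $|d_i^k|\le G$ for $j\le k<j+N$. Then $|x_i^{j+N}-x_i^j|\le G\Lambda_N$.
\end{lemma}
\begin{proof}
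By (\ref{arcX}), $s_i^k-t_i^k=\sin(\alpha_k)d_i^k-\cos(\alpha_k)t_i^k$. Together with (\ref{arcT}), this gives
\[
(s_i^k-t_i^k)^2+(t_i^{k+1})^2\le(d_i^k)^2+(t_i^k)^2 .
\]
Summing from $k=j$ shows that $|t_i^{j+l}|\le G\sqrt l$ for $l\le N$, and that $\sum_{k=j}^{j+N-1}(s_i^k-t_i^k)^2\le NG^2$. By the Cauchy--Schwarz inequality,
\[
\sum_{k=j}^{j+N-1}|s_i^k|\le G\sum_{l<N}\sqrt l+NG\le G\Lambda_N.\qedhere
\]
\end{proof}

In each of the next three theorems, a single function is difficult for all choices of angles and gains.

\begin{theorem}\label{lowC}
For all $h,L,R>0$ and $N\ge1$, there is a problem on $\R$ satisfying Assumptions 1 and 2 on which every arc sequence with $|d^k|\le h|g^k|$ has
\[
\min_{k\le N}f(x^k)-f(\bar x)\ge\frac{R^2}{4h\Lambda_N+2/L}.
\]
With $h=1/m$, this applies to the arc-search BFGS algorithm for all admissible $\gamma_k$.
\end{theorem}
\begin{proof}
Let $x^0=R$, $G=R/(2h\Lambda_N+1/L)$, and
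\begin{equation}\label{huber}
f(x)=\begin{cases}Lx^2/2&\text{if }|x|\le G/L,\\ G|x|-G^2/(2L)&\text{otherwise.}\end{cases}
\end{equation}
Since $|d^k|\le hG$, Lemma~\ref{lemCons} gives $x^k\ge R-hG\Lambda_N=G(h\Lambda_N+1/L)$ for $k\le N$. Hence $f(x^k)\ge G^2(h\Lambda_N+1/(2L))$, which is the stated bound. In one dimension, (\ref{secant}) gives $E^{k+1}=z^k/s^k\ge m$. Also $E^0=1>m$, so $|d^k|\le|g^k|/m$.
\end{proof}

\begin{theorem}\label{lowS}
Let $2\mu\le L$ and $6h\mu\le1$. For an integer $l\ge1$, let $f(\x)=\frac\mu2\sum_{i=0}^l(1+i/l)x_i^2$ and $\x^0=(1,\ldots,1)$. Then Assumptions 1 and 3 hold, and every arc sequence of scale $h$ has
\[
f(\x^k)\ge2^{-10l}f(\x^0)\qquad\text{for all }k\le\tfrac{l}{10}(h\mu)^{-2/3}.
\]
\end{theorem}
\begin{proof}
Given the angles and gains of the sequence, define polynomials in $\zeta\in\mathbb C$ by $\pi_0=1$, $\tau_0=0$, and
\[
\pi_{k+1}=(1-\zeta\sin\alpha_k)\pi_k+(1-\cos\alpha_k)\tau_k,\qquad
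\tau_{k+1}=\lambda_k(\tau_k\sin\alpha_k-\zeta\pi_k\cos\alpha_k).
\]
Then $\pi_k(0)=1$ and $x_i^k=\pi_k(\zeta_i)$, where $\zeta_i=a(1+i/l)$ and $a=h\mu$.

Let $|\zeta|=6a$ and $\theta=(6a)^{2/3}\le1$. We claim that $|\pi_k|\le(1+2\theta)^k$. By the Cauchy--Schwarz inequality, $|\tau_{j+1}|^2\le|\tau_j|^2+\theta^3|\pi_j|^2$. If the claim holds up to $k$, summing the geometric series gives $|\tau_k|^2\le\theta^3(1+2\theta)^{2k}/(4\theta)$. Therefore
\[
|\pi_{k+1}|\le(1+\theta)|\pi_k|+2|\tau_k|\le(1+2\theta)^{k+1},
\]
which proves the claim. Since $2\cdot6^{2/3}/10<\ln2$, it follows that $|\pi_k|\le2^l$ on this circle for the stated range of $k$.

Let $\hat\pi$ be the polynomial of degree at most $l$ that interpolates $\pi_k$ at $\zeta_0,\ldots,\zeta_l$. Hermite's remainder formula gives
\[
|1-\hat\pi(0)|=\frac1{2\pi}\left|\oint_{|\zeta|=6a}\frac{\pi_k(\zeta)}{\zeta}\prod_{i=0}^l\frac{\zeta_i}{\zeta_i-\zeta}\,d\zeta\right|\le2^l\,2^{-l-1}=\frac12 .
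\]
Lagrange's formula then yields
\[
\frac12\le\sum_{i=0}^l|x_i^k|\frac{\prod_{j\ne i}(l+j)}{i!\,(l-i)!}\le\binom{2l}{l}2^l\max_i|x_i^k|\le8^l\max_i|x_i^k| .
\]
Thus $f(\x^k)\ge\mu2^{-6l-3}$, while $f(\x^0)\le\mu(l+1)\le\mu2^l$.
\end{proof}

For nonconvex problems, we force the iteration to build its momentum from zero in one coordinate after another.

\begin{theorem}\label{lowN}
There is an absolute constant $C$ with the following property. If $\omega\le L$ and $\Delta\omega\ge C\epsilon^2$, there is a problem satisfying Assumptions 1 and 4 on which every arc sequence of scale $h$ has
\[
\|\g^k\|>\epsilon\qquad\text{for all }k\le C^{-1}\Delta h^{-2/3}\omega^{1/3}\epsilon^{-2}.
\]
\end{theorem}
\begin{proof}
Fix a smooth nondecreasing function $\Psi$ that equals $0$ on $(-\infty,1/2]$ and $1$ on $[1,\infty)$. Let $\Phi(x)=\pi+2\arctan x$. Following \cite{cdhs20}, with the convention $x_0=1$, define
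\[
F(\x)=\sum_{i=1}^n\left[\Psi(-x_{i-1})\Phi(-x_i)-\Psi(x_{i-1})\Phi(x_i)\right].
\]
We have $F(\0)-\inf F\le2\pi n$ and
\[
-\partial_iF=\frac{2\Psi(|x_{i-1}|)}{1+x_i^2}+\Psi'(-x_i)\Phi(-x_{i+1})+\Psi'(x_i)\Phi(x_{i+1}),
\]
where the last two terms are absent for $i=n$. All three terms are nonnegative, which gives two facts.
\begin{itemize}
\item[(a)] If $|x_n|<1$, then $\|\nabla F\|>1$. To see this, take the first $i$ with $|x_i|<1$.
\item[(b)] If $|x_i|\le1/2$, then $|\partial_iF|\le2$. If also $|x_{i-1}|\le1/2$, then $\partial_iF=0$.
\end{itemize}
The Hessian of $F$ is tridiagonal, and its entries are bounded and Lipschitz uniformly in $n$. Hence there is an absolute $C_0\ge1$ such that $\nabla^2F$ has norm at most $C_0$ and is $C_0$-Lipschitz. It is then $\nu$-H\"older with constant $2C_0$.

Set
\[
\ell=2C_0\epsilon/\omega,\qquad n=\lfloor\Delta/(2\pi\epsilon\ell)\rfloor,\qquad f(\x)=\epsilon\ell F(\x/\ell),\qquad \x^0=\0.
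\]
If $C\ge4\pi C_0$, then $n\ge1$, and so $n\ge\Delta\omega/(8\pi C_0\epsilon^2)$. The Hessian of $f$ has norm at most $\omega/2$. Its H\"older constant is at most $\omega\ell^{-\nu}\le\omega^{1+\nu}\epsilon^{-\nu}=\rho$. Thus Assumptions 1 and 4 hold.

Let $k_0=0$, and let $k_i\le\infty$ be the first $k$ with $|x_i^k|>\ell/2$. By (b) and induction on $k$, we have $x_i^k=t_i^k=0$ for $k\le k_{i-1}$. Also by (b), $|d_i^k|\le2h\epsilon$ for $k<k_i$. If $k_i$ is finite, Lemma~\ref{lemCons} gives $\ell/2<\frac{10}3h\epsilon(k_i-k_{i-1})^{3/2}$. Therefore $k_n>n\,(3C_0/(10h\omega))^{2/3}$. By (a), $\|\g^k\|>\epsilon$ for all $k<k_n$, and the claim follows for $C$ large enough.
\end{proof}

\subsection{Upper bounds for convex problems}

For Algorithm~\ref{algC} with $\lambda\ge1$, denote $Q_k=\lambda w_kT_k$. Since
\begin{equation}\label{wk}
w_k^2=(\lambda^2-1)T_k^2+2(1+\lambda^2\delta)T_k+\lambda^2\delta^2,
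\end{equation}
$w_k$ and $Q_k$ increase and $w_k/T_k$ decreases. Hence $u_k\in(0,1)$ increases.

\begin{lemma}\label{lemC}
Let Assumptions 1 and 2 hold and let $\lambda\ge1$. Suppose that for all $k\ge0$,
\begin{equation}\label{condC}
w_k\le1+\lambda T_k\qquad\text{and}\qquad Q_{k+1}-Q_k\le u_kw_k .
\end{equation}
Then the errors $D_k=h(f(\x^k)-f(\bar\x))$ of Algorithm~\ref{algC} satisfy
\[
Q_ND_N\le\tfrac12R^2+(Q_0/u_0)D_0\qquad\text{for }N\ge1.
\]
\end{lemma}
\begin{proof}
Replacing $f$ by $hf$, we may assume that $h=L=1$. Then \cite[Theorem 2.1.5]{nesterov04} states that
\begin{equation}\label{interp}
f(\x')\ge f(\x)+\ip{\nabla f(\x)}{\x'-\x}+\tfrac12\|\nabla f(\x')-\nabla f(\x)\|^2 .
\end{equation}
The definitions of $w_k$ and $u_k$ give $w_k+\lambda T_{k+1}=T_k/u_k$ and $w_k-\lambda T_{k+1}=u_k(2-T_k)$. Solving for $T_k$ and $w_k$, and using the half-angle formulas, we get
\[
T_k=1-\cos\alpha_k+\lambda T_{k+1}\sin\alpha_k,\qquad w_k=\sin\alpha_k+\lambda T_{k+1}\cos\alpha_k .
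\]
By (\ref{arc}), the vector $\v^k=\x^k-\bar\x+T_k\t^k$ therefore satisfies $\v^{k+1}=\v^k-w_k\g^k$. Applying (\ref{interp}) to $\x^k$ and $\bar\x$ yields
\begin{equation}\label{stepC}
\tfrac12\|\v^{k+1}\|^2-\tfrac12\|\v^k\|^2\le-w_kD_k+\tfrac12w_k(w_k-1)\|\g^k\|^2-w_kT_k\ip{\g^k}{\t^k}.
\end{equation}
The last term vanishes for $k=0$. For $k\ge1$, let $B_k=Q_k/u_{k-1}\ge Q_k$. By (\ref{chord}) and (\ref{interp}),
\begin{align*}
-w_kT_k\ip{\g^k}{\t^k}&=-B_k\ip{\g^k}{\s^{k-1}}-Q_k\ip{\g^k}{\g^{k-1}}\\
&\le B_k(D_{k-1}-D_k)-\tfrac12Q_k\|\g^k-\g^{k-1}\|^2-Q_k\ip{\g^k}{\g^{k-1}}\\
&=B_k(D_{k-1}-D_k)-\tfrac12Q_k\left(\|\g^k\|^2+\|\g^{k-1}\|^2\right).
\end{align*}
Now sum (\ref{stepC}) over $0\le k\le N$. The first condition in (\ref{condC}) gives $w_k(w_k-1)\le Q_k$, and $Q_0\le Q_1$, so all gradient terms can be dropped. This leaves
\[
(B_N+w_N)D_N\le\tfrac12R^2+(B_1-w_0)D_0+\sum_{k=1}^{N-1}(B_{k+1}-B_k-w_k)D_k .
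\]
The second condition gives $B_{k+1}-w_k\le Q_k/u_k$, which is at most $B_k$ for $k\ge1$. The claim follows.
\end{proof}

\begin{theorem}\label{upC}
Let Assumption 1 hold, $h\le1/L$, and $\lambda=1$.
\begin{itemize}
\item[(i)] Under Assumption 2, Algorithm~\ref{algC} with $T_0=1$ and $\delta=1/5$ satisfies
\[
f(\x^N)-f(\bar\x)\le\frac{20R^2}{h(N+5)^{3/2}}\qquad\text{for all }N\ge1.
\]
\item[(ii)] For every $C>9/(8\sqrt5)$, there are a predetermined sequence of angles and a number $N_0$ such that, under Assumption 2, $f(\x^N)-f(\bar\x)\le CR^2/(hN^{3/2})$ for all $N\ge N_0$.
\item[(iii)] Under Assumption 3, restarting the algorithm of (i) every $\lceil(80/(h\mu))^{2/3}\rceil$ iterations at least halves $f-f(\bar\x)$ in each cycle.
\end{itemize}
\end{theorem}
\begin{proof}
Let $\delta\le2/3$. By (\ref{wk}), $w_k^2=2(1+\delta)T_k+\delta^2$, so
\[
(1+T_k)^2-w_k^2=(T_k-\delta)^2+1-2\delta^2>0.
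\]
Also $w_{k+1}-w_k\le\delta(1+\delta)/w_k\le\delta w_k/(2T_k)$, and hence
\[
Q_{k+1}-Q_k=\delta w_k+T_{k+1}(w_{k+1}-w_k)\le\left(\frac{3\delta}2+\frac{\delta^2}{2T_k}\right)w_k .
\]
Thus (\ref{condC}) holds whenever
\begin{equation}\label{suff}
\frac{3\delta}2+\frac{\delta^2}{2T_0}\le u_0 .
\end{equation}
Moreover, $Q_N\ge\sqrt{2(1+\delta)}\,T_N^{3/2}$.

In (i), we have $w_0=\sqrt{2.44}$ and $u_0>0.36$, while the left side of (\ref{suff}) is $0.32$. Further, $Q_0/u_0<4.32$, $D_0\le R^2/2$, and $Q_N>0.138(N+5)^{3/2}$. Lemma~\ref{lemC} gives the bound.

For (ii), take $\delta<2/3$. Since $u_0\to1$ as $T_0\to\infty$, we can fix $T_0$ satisfying (\ref{suff}). Begin with $j$ iterations at the angle $\pi/2$. They keep $\t=\0$, so they are ordinary gradient steps. As is classical, such steps do not increase the distance to $\bar\x$, and they give $h(f(\x^j)-f(\bar\x))\le R^2/(2j)$. Then run Algorithm~\ref{algC}. For $N>j$, Lemma~\ref{lemC} yields
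\[
f(\x^N)-f(\bar\x)\le\frac{1+Q_0/(ju_0)}{2\sqrt{2(1+\delta)}\,\delta^{3/2}}\cdot\frac{R^2}{h(N-j)^{3/2}} .
\]
The first factor tends to $9/(8\sqrt5)$ as $j\to\infty$ and then $\delta\to2/3$.

Part (iii) follows from (i) and $\|\x^0-\bar\x\|^2\le2(f(\x^0)-f(\bar\x))/\mu$.
\end{proof}

\begin{remark}
By Theorems~\ref{lowC} and \ref{upC}, the best asymptotic coefficient of $R^2/(hN^{3/2})$ lies between $3/8$ and $9/(8\sqrt5)<0.504$. Thus no search along the ellipses, however expensive, improves the worst case of predetermined angles by more than an asymptotic factor of $1.35$.
\end{remark}

\subsection{Upper bound for nonconvex problems}

We now analyze one epoch of Algorithm~\ref{algN} under Assumptions 1 and 4, including its rejected trial point. We replace $f$ by $hf$, which multiplies $\rho$, $\Delta$, $\epsilon$, and $\omega$ by $h$. After this change, $\d^k=-\g^k$ and $\|\H(\x)\|\le1/4$. Denote
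\[
r_k=c_k^{-2}=16+\tfrac k{16},\quad \beta_k=\sin\alpha_k,\quad Z_k=\|\t^k\|^2+\|\g^k\|^2,\quad \p^k=\t^{k+1}-\g^k .
\]
Then
\[
\t^{k+1}=\beta_k\t^k-c_k\g^k,\qquad \s^k=u_k\p^k,\qquad S_K=\sum_{k<K}c_kZ_k.
\]
Since $c_k\le1/4$, we have
\begin{equation}\label{coef}
0.77\le u_k\le1,\qquad 1-\beta_k=\frac{c_k^2}{1+\beta_k}\le\min\{c_k^2,\ c_k/7\}.
\end{equation}
Also $\|\t^{k+1}\|^2\le Z_k$ and $\|\s^k\|\le\|\g^k\|+\|\t^k\|\le\sqrt{2Z_k}$. Hence $\|\g^{k+1}\|\le\frac54\|\g^k\|+\frac14\|\t^k\|\le\sqrt{2Z_k}$. It follows that $Z_{k+1}\le3Z_k$, and so
\begin{equation}\label{Sgrow}
S_{K+1}\le4S_K\qquad\text{for }K\ge1.
\end{equation}

The next two lemmas show that the test (\ref{test}) is passed as long as
\begin{equation}\label{flat}
\rho\,\ell_K^\nu\le c_K^3,\qquad\text{where }\ell_K=\sum_{k<K}\|\s^k\| .
\end{equation}
Let $\H=\H(\x^0)$, $\e^k=\y^k-\H\s^k$, and $\bar\g^k=(\g^k+\g^{k+1})/2$. Under (\ref{flat}), the Hessian is within $c_K^3$ of $\H$ on the polygon through $\x^0,\ldots,\x^K$. Therefore, for $k<K$,
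\begin{gather}
\|\e^k\|\le c_k^3\sqrt{2Z_k},\label{err}\\
f(\x^{k+1})-f(\x^k)-\ip{\bar\g^k}{\s^k}\le\tfrac14c_k^3\|\s^k\|^2\le\tfrac1{32}c_kZ_k.\label{trap}
\end{gather}
For (\ref{trap}), we used that its left side equals $\int_0^1(\frac12-\theta)\ip{\s^k}{(\H(\x^k+\theta\s^k)-\H)\s^k}\,d\theta$.

\begin{lemma}\label{lemE}
If $K\ge1$ and (\ref{flat}) holds, then $f(\x^0)-f(\x^K)\ge S_K/4$.
\end{lemma}
\begin{proof}
First, we compare $\g^k$ and $\g^{k+1}$ with their mean. Both have norm at most $\|\bar\g^k\|+\frac12\|\y^k\|$. The bound $4\|\y^k\|\le\|\g^k\|+\|\t^k\|$ gives $7\|\g^k\|\le8\|\bar\g^k\|+\|\t^k\|$. The bound $4\|\y^k\|\le\|\p^k\|\le\|\t^{k+1}\|+\|\bar\g^k\|+\frac12\|\y^k\|$ gives $7\|\g^{k+1}\|\le8\|\bar\g^k\|+\|\t^{k+1}\|$. Since $(8a+b)^2\le96a^2+3b^2$, we obtain
\begin{equation}\label{mean}
\|\g^j\|^2\le2\|\bar\g^k\|^2+\tfrac1{16}\|\t^j\|^2\qquad\text{for }j\in\{k,k+1\}.
\end{equation}

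Next, let $J_k=\frac12\ip{\g^k}{\t^k}+\frac14\|\g^k\|^2$, and note that $J_k\ge-\frac14\|\t^k\|^2$. Expanding both sides verifies that
\[
\ip{\bar\g^k}{\p^k}=J_{k+1}-J_k+\tfrac12\ip{\g^k}{\t^k+\t^{k+1}}-\|\bar\g^k\|^2 .
\]
Since $c_k\g^k=\beta_k\t^k-\t^{k+1}$, we also have
\[
c_k\ip{\g^k}{\beta_k\t^k+\t^{k+1}}=(1-c_k^2)\|\t^k\|^2-\|\t^{k+1}\|^2.
\]
Combining the two identities gives
\begin{equation}\label{energy}
-\ip{\bar\g^k}{\s^k}=u_k(J_k-J_{k+1})+\frac{u_k}{2c_k}\left(\|\t^{k+1}\|^2-\|\t^k\|^2\right)+u_kW_k,
\end{equation}
where $W_k=\frac12c_k\|\t^k\|^2+\|\bar\g^k\|^2-\frac12(1-\beta_k)\ip{\g^k}{\t^k}$. We apply (\ref{mean}) to the part $c_k\|\bar\g^k\|^2$ of the middle term. With (\ref{coef}), this yields
\begin{equation}\label{diss}
u_kW_k\ge u_k\left(\tfrac{15}{32}-\tfrac1{28}\right)c_kZ_k+\tfrac34u_k\|\bar\g^k\|^2\ge\tfrac13c_kZ_k+\tfrac34u_k\|\bar\g^k\|^2 .
\end{equation}

The coefficients in (\ref{energy}) vary slowly. From $r_k-r_{k-1}=1/16$ we get $1/c_k-1/c_{k-1}\le c_k/16$ and $c_{k-1}-c_k\le c_k^2/64$. The function $u=\sqrt{(1-c)/(1+c)}$ has $|du/dc|\le1$ on $[0,1/4]$. Hence
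\[
0\le u_k-u_{k-1}\le\frac{c_k^2}{64},\qquad \frac{u_k}{c_k}-\frac{u_{k-1}}{c_{k-1}}\le\frac{5c_k}{64}.
\]
We now sum (\ref{energy}) by parts, using $\t^0=\0$ and $J_0\ge0$. Together with (\ref{trap}) and (\ref{diss}), this gives
\begin{align*}
f(\x^0)-f(\x^K)\ge{}&\left(\tfrac13-\tfrac1{1024}-\tfrac5{128}-\tfrac1{32}\right)S_K\\
&+u_{K-1}\left(\frac{\|\t^K\|^2}{2c_{K-1}}+\tfrac34\|\bar\g^{K-1}\|^2-J_K\right).
\end{align*}
The coefficient of $S_K$ exceeds $1/4$. The last bracket is nonnegative, because $1/(2c_{K-1})\ge2$, and by (\ref{mean}),
\[
J_K\le\tfrac12\|\t^K\|^2+\tfrac38\|\g^K\|^2\le\|\t^K\|^2+\tfrac34\|\bar\g^{K-1}\|^2.\qedhere
\]
\end{proof}

\begin{lemma}\label{lemG}
If $K\ge1$ and (\ref{flat}) holds, then $K^{3/2}\min_{k<K}\|\g^k\|^2\le10^6S_K$.
\end{lemma}
\begin{proof}
If $K<256$, then $c_k\ge1/6$ for $k<K$ and $K^{3/2}\le16K$, so the claim holds with the constant $96$. Let $K\ge256$, so that $r_K\le K/8$.

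Let $\bPi$ be the orthogonal projector onto the span of the eigenvectors of $\H$ with nonnegative eigenvalues. Let $\P=\bPi\H$ and $\|\v\|_{\P}^2=\v^{\T}\P\v$. Denote
\[
\q^k=\bPi\g^k,\qquad V_k=\|\t^k-\g^k\|_{\P}^2,\qquad\chi_k=1-k/K,\qquad S=S_{K+1},
\]
\[
X=\sum_{k<K}\chi_k^2\sqrt{r_k}\,\|\g^k\|^2,\qquad Y=\sum_{k<K}\chi_k^2r_kV_{k+1}.
\]
We will bound $Y$ in terms of $X$, and then $X$ in terms of $Y$. In both steps we use the Cauchy--Schwarz inequality in the form
\begin{equation}\label{CS}
\sum_{k\le K}\chi_k\|\g^k\|\sqrt{Z_k}\le\sqrt{XS}.
\end{equation}

{\it Step 1.} Let $\eta_k=1+c_k-\beta_k\le2/7$. Since $\p^k+\eta_k\g^k=\beta_k(\t^k-\g^k)$, we have
\begin{equation}\label{pP}
\|\p^k\|_{\P}^2+2\eta_k\ip{\g^k}{\P\p^k}\le\beta_k^2V_k .
\end{equation}
From $\t^{k+1}-\g^{k+1}=\p^k-\y^k$ and $\bPi\y^k=u_k\P\p^k+\bPi\e^k$, we obtain
\begin{align*}
u_kV_{k+1}&\le u_k\|\p^k\|_{\P}^2-\tfrac74\|\bPi\y^k\|^2+2\|\bPi\y^k\|\|\e^k\|,\\
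\|\q^{k+1}\|^2-\|\q^k\|^2&\le2u_k\ip{\g^k}{\P\p^k}+2\|\g^k\|\|\e^k\|+\|\bPi\y^k\|^2 .
\end{align*}
Add $\eta_k$ times the second inequality to the first, and use (\ref{pP}) and $\frac74-\eta_k\ge1$. After multiplying by $r_k^2/u_k$ and writing $b_k=r_k^2\eta_k/u_k$, we get
\begin{align}
&b_k\left(\|\q^{k+1}\|^2-\|\q^k\|^2\right)+r_k^2V_{k+1}-(r_k^2-r_k)V_k\nonumber\\
&\qquad\le2b_k\|\g^k\|\|\e^k\|+\frac{r_k^2}{u_k}\|\e^k\|^2\le3\sqrt2\,\|\g^k\|\sqrt{Z_k}+c_kZ_k.\label{second}
\end{align}
The last step uses (\ref{err}) and the bound
\[
\frac{b_k}{r_k^{3/2}}=\frac{1+c_k/(1+\beta_k)}{u_k}\le\frac32.
\]
This ratio decreases with $k$. Hence $b_0\le96$ and
\[
\chi_k^2b_k-\chi_{k-1}^2b_{k-1}\le\tfrac32\chi_k^2\left(r_k^{3/2}-r_{k-1}^{3/2}\right)\le\tfrac9{64}\chi_k^2\sqrt{r_k}.
\]
Since $r_{k+1}^2-r_k^2\le r_{k+1}/8$, we also have
\[
\chi_k^2r_k^2-\chi_{k+1}^2(r_{k+1}^2-r_{k+1})\ge\tfrac78\chi_k^2r_k .
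\]
Multiply (\ref{second}) by $\chi_k^2$ and sum by parts over $k<K$. Using $(r_0^2-r_0)V_0\le60\|\g^0\|^2$ and (\ref{CS}), we find
\[
\tfrac78Y\le\tfrac9{64}X+156\|\g^0\|^2+3\sqrt2\sqrt{XS}+S.
\]
As $\|\g^0\|^2\le4S$, this implies
\begin{equation}\label{Ybound}
2Y\le\tfrac13X+10\sqrt{XS}+1430S .
\end{equation}

{\it Step 2.} Let $U_k=\ip{\g^k}{\t^k}-\frac12\|\g^k\|^2$. Then $U_0\le0$ and $|U_k|\le\frac98\|\g^k\|\sqrt{Z_k}$. Substituting $\g^{k+1}=\g^k+\y^k$ into $U_{k+1}$ gives
\begin{equation}\label{virial}
c_k\|\g^k\|^2=U_k-U_{k+1}-(1-\beta_k)\ip{\g^k}{\t^k}+\ip{\y^k}{\p^k}-\tfrac12\|\y^k\|^2 .
\end{equation}
By the triangle inequality,
\[
\|\p^k\|_{\P}\le\sqrt{V_{k+1}}+\|\y^k\|_{\P}\le\sqrt{V_{k+1}}+\tfrac14\|\p^k\|_{\P}+\|\e^k\|,
\]
so $\|\p^k\|_{\P}^2\le2V_{k+1}+16\|\e^k\|^2$. Using $\H\preceq\P$, $\|\p^k\|\le2\sqrt{Z_k}$, and (\ref{err}), we get
\[
\ip{\y^k}{\p^k}\le\|\p^k\|_{\P}^2+\|\e^k\|\|\p^k\|\le2V_{k+1}+4c_k^3Z_k .
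\]
The weights $\phi_k=\chi_k^2r_k$ satisfy $\phi_K=0$ and, for $1\le k\le K$,
\[
|\phi_k-\phi_{k-1}|\le\frac{\chi_k}{16}+\frac K8\left(\frac{2\chi_k}K+\frac1{K^2}\right)\le\frac5{16}\chi_k+\frac18c_k .
\]
Summation by parts and (\ref{CS}) give $\sum_{k<K}\phi_k(U_k-U_{k+1})\le\frac12\sqrt{XS}+S$. By (\ref{coef}) and (\ref{CS}), $\sum_{k<K}\phi_k(1-\beta_k)|\ip{\g^k}{\t^k}|\le\sqrt{XS}$. Therefore, multiplying (\ref{virial}) by $\phi_k$ and summing yields
\begin{equation}\label{Xbound}
X\le2Y+\tfrac32\sqrt{XS}+5S .
\end{equation}

{\it Step 3.} Inequalities (\ref{Ybound}) and (\ref{Xbound}) give $X\le18\sqrt{XS}+2160S$. Hence $X\le3200S\le12800S_K$ by (\ref{Sgrow}). On the other hand, $r_k\ge(k+1)/16$, so
\[
\sum_{k<K}\chi_k^2\sqrt{r_k}\ge\frac14\int_0^K\left(1-\frac xK\right)^2\sqrt x\,dx=\frac4{105}K^{3/2}.
\]
It follows that $K^{3/2}\min_{k<K}\|\g^k\|^2\le336000S_K$.
\end{proof}

The next theorem is stated for the original, unscaled function.

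\begin{theorem}\label{upN}
Under Assumptions 1 and 4, Algorithm~\ref{algN} reaches an iterate with $\|\g^k\|\le\epsilon$ within
\[
\frac{17}\sigma\,\frac{\Delta\,\omega^{1/3}}{h^{2/3}\epsilon^2}+\left(\frac{4\Delta}{\sigma h\epsilon^2}\right)^{2/3}
\]
iterations.
\end{theorem}
\begin{proof}
The bound is invariant under the scaling above, so let $h=1$ and $L\le1/4$. The first trial of an epoch is $\x^0-\beta_0\g^0$. It decreases $f$ by at least $\frac12\|\g^0\|^2$, and $S_1=\frac14\|\g^0\|^2$, so it is accepted.

Consider an epoch that has $K\ge1$ accepted steps followed by a rejection. By Lemmas~\ref{lemE} and \ref{lemG}, condition (\ref{flat}) fails at $K+1$. With $r=r_{K+1}$ and $\ell=\ell_{K+1}$, and in view of (\ref{omega}), this means
\begin{equation}\label{fail}
\omega\,(\omega\ell/\epsilon)^\nu=\rho\ell^\nu>r^{-3/2}.
\end{equation}
We have $(K+1)/16\le r\le17K$. By the Cauchy--Schwarz inequality and (\ref{Sgrow}),
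\[
\ell^2\le2S_{K+1}\sum_{k\le K}c_k^{-1}\le128\,r^{3/2}S_K .
\]

There are two cases. Case (a): $r^{3/2}\omega\le1$. Then $K\le16\omega^{-2/3}$, and (\ref{fail}) gives $\ell>\epsilon/\omega$. Hence
\[
S_K\ge\frac{\epsilon^2}{128\,\omega}\ge\frac{K\epsilon^2\omega^{-1/3}}{2048}.
\]
Case (b): $r^{3/2}\omega>1$. Then $K>\omega^{-2/3}/17$. The test (\ref{test}) was passed at $K$, and all gradients so far have norm greater than $\epsilon$. Hence
\[
S_K\ge\sigma K^{3/2}\epsilon^2\ge\frac{\sigma K\epsilon^2\omega^{-1/3}}{\sqrt{17}}.
\]
In both cases the epoch decreases $f$ by at least $S_K/4\ge\sigma K\epsilon^2\omega^{-1/3}/17$. These decreases add up to at most $\Delta$, which bounds the total length of the completed epochs by the first term. In the remaining epoch, (\ref{test}) gives $\sigma K^{3/2}\epsilon^2\le4\Delta$ for every accepted $K$, which is the second term.
\end{proof}

We can now state the main result. The worst case is taken over all dimensions, and the implied constants are absolute.

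\begin{theorem}\label{main}
Let Assumption 1 hold and $h=1/(4L)$. The best worst-case performance of arc sequences of scale $h$, over all rules for the angles and gains, is as follows.
\begin{itemize}
\item[(i)] Under Assumption 2, the error after $N\ge1$ iterations is $\Theta(LR^2N^{-3/2})$.
\item[(ii)] Under Assumption 3 with $\kappa\ge2$, reducing the error by a factor $\epsilon\le2^{-11}$ takes $\Theta(\kappa^{2/3}\log(1/\epsilon))$ iterations.
\item[(iii)] Under Assumption 4, for all sufficiently small $\epsilon$, reaching $\|\g^k\|\le\epsilon$ takes
\[
\Theta\left(\Delta L^{2/3}\rho^{\frac1{3+3\nu}}\epsilon^{-\frac{6+5\nu}{3+3\nu}}\right)
\]
iterations. For a Lipschitz Hessian, this is $\Theta(\Delta L^{2/3}\rho^{1/6}\epsilon^{-11/6})$.
\end{itemize}
\end{theorem}
\begin{proof}
Part (i) follows from Theorems~\ref{lowC} and \ref{upC}(i). Part (ii) follows from Theorem~\ref{upC}(iii) and from Theorem~\ref{lowS} with the largest $l$ such that $2^{-10l}>\epsilon$. For (iii), the hypotheses of Theorem~\ref{lowN} hold when $\epsilon$ is small. In particular $\Delta\omega\ge\epsilon^2$, so the second term in Theorem~\ref{upN} is at most the first. Substituting (\ref{omega}) completes the proof.
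\end{proof}

\section{Implementation details}\label{secImpl}

The rates above depend on $\t^k$ becoming much longer than $\d^k$. This section shows that several natural implementation choices prevent this, and that a small change of (\ref{arcT}) improves the convex rate.

\subsection{Selection of $\alpha_k$ and estimation of $\dot\d^k$}

Besides (\ref{arcT}), a difference quotient for $\dot\d^k$ is proposed in \cite{yang26}, and the implementation there enforces $\|\dot\d^k\|\le10\|\d^k\|$. Each of these removes the acceleration, and so does an exact search.

\begin{lemma}\label{lemSlow}
Let $\d^k=-h\g^k$, and suppose that one of the following holds in all iterations:
\begin{itemize}
\item[(a)] $\alpha_k$ is a stationary point of $f$ along the ellipse, and $\Gamma=1$;
\item[(b)] (\ref{arcT}) is replaced by $\dot\d^{k+1}=(\d^{k+1}-\d^k)/\alpha_k$, and $\Gamma=1$;
\item[(c)] $\|\t^k\|\le10\|\d^k\|$, and $\Gamma=21$;
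\item[(d)] $\lambda_k\le\lambda<1$, and $\Gamma=3/\sqrt{1-\lambda^2}$.
\end{itemize}
Then, under Assumptions 1 and 2, the worst-case error after $N$ iterations is at least $R^2/(4\Gamma hN+2/L)$.
\end{lemma}
\begin{proof}
Take the function (\ref{huber}) with $x^0=R$ and $G=R/(2\Gamma hN+1/L)$. As in Theorem~\ref{lowC}, it suffices to show that $|s^k|\le\Gamma hG$ for $k<N$. We always have $|s^k|\le hG+2|t^k|$, which settles (c). In (d), the inequality $|t^{k+1}|^2\le\lambda^2(|t^k|^2+h^2G^2)$ gives $|t^k|\le hG/\sqrt{1-\lambda^2}$.

In (a) and (b), suppose that $t^0=\cdots=t^k=0$ with $k<N$. Then $x^{k+1}\ge R-NhG\ge G/L$, so $g^{k+1}=g^k=G$. In (b), this gives $t^{k+1}=0$ directly. In (a), stationarity says that $g^{k+1}$ times the final tangent is zero, so again $t^{k+1}=0$.
\end{proof}

\begin{remark}
We have not imposed the Wolfe conditions, because an ellipse may contain no point that satisfies them. In the example of Theorem~\ref{lowC}, every angle gives $g^1=g^0$. The curvature condition $d^0g^1\ge\sigma_2d^0g^0$ therefore fails for every $\sigma_2<1$. The existence argument in \cite[Lemma 3.5]{yang26} uses positive curvature along $\d^k$ and lets $\sigma_2$ depend on the step.
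\end{remark}

\subsection{Selection of the gain}\label{secGain}

The gain one arises in \cite{yang26} from approximating $(\E^k)^{-1}\H(\x^k)$ by the identity. It turns out to be a critical value.

\begin{theorem}\label{gain}
Let Assumptions 1 and 2 hold. Apply (\ref{arc}) with $\d^k=-\g^k/L$ and a constant gain $\lambda_k=\lambda>0$. The best worst-case error after $N$ iterations, over all rules for the angles, is
\[
\Theta(LR^2N^{-1})\ \text{ if }\lambda<1,\qquad
\Theta(LR^2N^{-3/2})\ \text{ if }\lambda=1,\qquad
\Theta(LR^2N^{-2})\ \text{ if }\lambda>1.
\]
The constants depend only on $\lambda$, and predetermined angles attain each rate.
\end{theorem}
\begin{proof}
For $\lambda<1$, the lower bound is Lemma~\ref{lemSlow}(d). It is attained by the angle $\pi/2$, which gives steepest descent. The case $\lambda=1$ is covered by Theorems~\ref{lowC} and \ref{upC}.

Let $\lambda>1$. Since $\x^k-\x^0$ lies in the span of $\g^0,\ldots,\g^{k-1}$, the lower bound is \cite[Theorem 2.1.7]{nesterov04}. For the upper bound, use Algorithm~\ref{algC} with $T_0=1$ and $\delta=1/(12\lambda^2)$. Then $T_{k+1}^2-T_k^2\le3\delta T_k$, so
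\[
w_k^2\le1+\lambda^2T_{k+1}^2\le1+\lambda^2T_k^2+T_k/4\le(1+\lambda T_k)^2 .
\]
In particular, $1/u_0=w_0+\lambda T_1\le4\lambda$. Since $w_k/T_k$ decreases,
\[
Q_{k+1}-Q_k\le\lambda w_k\frac{T_{k+1}^2-T_k^2}{T_k}\le\frac{w_k}{4\lambda}\le u_kw_k .
\]
Thus (\ref{condC}) holds. By (\ref{wk}), $Q_N\ge\sqrt{\lambda^2-1}\,\delta^2N^2$, and Lemma~\ref{lemC} with $D_0\le R^2/2$ completes the proof.
\end{proof}

\section{Conclusions}\label{secConcl}

We have determined the worst-case complexity of arc-search with an inherited tangent and a fixed metric on convex, strongly convex, and nonconvex problems. The exponents $3/2$, $2/3$, and $11/6$ all come from the fact that the tangent is updated by a rotation. On convex problems, the acceleration is lost under an exact search, a difference estimate of $\dot\d^k$, or a fixed bound on $\|\dot\d^k\|/\|\d^k\|$. Any constant gain above one makes the optimal first-order rate attainable.

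For varying BFGS matrices, we have proved only the convex lower bound, and the other bounds remain open in that setting. The best constant in the convex rate is also open. The constants in Algorithm~\ref{algN} were chosen to keep the proofs short, and no numerical tests were carried out.

\end{document}
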